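# Least Squares Beats the Minimax Rate at the Euclidean Ball in Every Dimension $d\ge 6$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Least Squares for estimating a convex set in $\mathbb R^d$, $d\ge6$, from noisy support function measurements. The minimax rate is $n^{-4/(d+3)}$. Kur, Rakhlin and Guntuboyina showed that Least Squares misses this rate in the worst case, and suggested that it is the rate at the Euclidean ball. We disprove this for every $d\geq 6$: under uniform random design, the risk at the ball is at most $n^{-4/(d+2)+o(1)}$, polynomially *below* the minimax rate. For $6\le d\le10$, Least Squares beats the minimax rate at every smooth body of positive curvature. In contrast, there are well-separated fixed designs for which the risk at the ball has the worst possible order, $n^{-2/(d-1)}$.

**Keywords.** Least squares, support function, non-Donsker regime, superefficiency, stochastic homogenization.

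## 1 Introduction and main results

Suppose that a compact convex set $K^*\subset\mathbb R^d$ is observed through its support function $h_{K^*}(x)=\max_{z\in K^*}x\cdot z$:
$$Y_i=h_{K^*}(X_i)+\xi_i,\qquad i=1,\dots,n .$$
The directions $X_i$ are drawn from the uniform distribution $\mathbb P$ on $\mathbb S^{d-1}$, the errors are $N(0,1)$, and all are independent. A Least Squares Estimator (LSE) is any measurable minimizer $\hat K_n$ of $\sum_i(Y_i-h_K(X_i))^2$ over all compact convex sets. Its risk at $K^*$ is
$$\mathcal R_n(K^*)=\mathbb E\min\{1,\|h_{\hat K_n}-h_{K^*}\|_{\mathbb P}^2\}.$$
We truncate because the minimizers are unbounded on the rare event that all directions lie in a hemisphere.

Support functions of subsets of the unit ball $B_d$ have entropy exponent $p=(d-1)/2$, so the class is non-Donsker for $d\ge6$. The minimax rate is $n^{-2/(2+p)}=n^{-4/(d+3)}$ (Guntuboyina, 2012). The worst-case rate of the LSE is $n^{-1/p}=n^{-2/(d-1)}$ up to logarithms. The upper bound is due to Gardner et al. (2006), and the lower bound to Kur, Rakhlin and Guntuboyina (2020).

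That lower bound is attained at polytopes that depend on $n$ and approximate the ball. The ball serves as a point whose neighborhoods are as complex as the whole class. In Section 1.1 of their paper, the authors state the belief that the rate of the LSE there may equal $n^{-2/(2+p)}$. This is what local entropy suggests. It is also what happens in univariate convex regression, where extra smoothness does not speed up the LSE at points of positive curvature (Groeneboom et al., 2001).

Our main result is that the belief fails throughout the non-Donsker regime.

**Theorem 1.** *Let $d\ge6$ and $\delta>0$. For all large $n$,*
$$c_d\,n^{-\frac4{d-1}}\le\mathcal R_n(B_d)\le C_{d,\delta}\,n^{-\frac4{d+2}+\delta}.$$

The content is the upper bound. The lower bound is of the kind proved for general classes by Kur and Rakhlin (2021). Section 2 treats other smooth bodies and fixed designs.

### 1.1 The ideas behind the proof

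This subsection is heuristic. Put $k=d-1$ and $Qh=\nabla^2h+hI$. The LSE fits noise at the spacing $n^{-1/k}$ of the design, and the amount it can fit depends on its curvature. Affine invariance suggests a gain proportional to $n^{-2/k}\int\det(Qh)^{1/k}$, with $Qh$ averaged over a mesoscopic radius. This functional is concave, so it penalizes oscillations of curvature. The noise itself thus acts as a smoothing penalty.

We make this quantitative at every radius $r\le n^{-1/(2k)}$. The part of the error that oscillates below $r$ has squared norm at most about $r^3n^{-1/k}$, in place of the usual $r^4$. The remaining part has variance $O(1/(nr^k))$, and at the ball symmetry makes its bias negligible. Balancing the two terms gives $n^{-4/(k+3)}$.

### 1.2 Discussion: earlier work and what remains open

The closest work is Cheng and Zhang (2026), on bounded convex regression over $[0,1]^k$ at a smooth strongly convex function. They show that the risk is $n^{-1/2+o(1)}$ for $k=5$ and of order $n^{-5/(2k)}$ for $k\ge6$, with a lower bound caused by the boundary. Their LSE therefore beats the minimax rate for $k=5,6$ and misses it for all $k\ge7$. Our upper bounds in Theorems 1 and 2 have the same exponent as theirs for $k=5$ and are polynomially smaller for every $k\ge6$.

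Several ideas used below appear in their paper:

- the determinant functional;
- the representation of the noise by a positive semidefinite matrix measure;
- the improvement of primal and dual estimates over successive scales;
- the averaging of translated fits.

They bound the risk by comparing optimal values of the criterion. We use the multiscale estimates to control the high frequencies, and treat the low frequencies by a Poincaré inequality. This is what takes us below the minimax rate in all dimensions.

That the variance of an LSE can be at most the minimax risk was shown by Kur et al. (2023). A leave-one-out variance bound for linear functionals appears in Wang (2026, Theorem 4), and Lemma 7 is a version with higher moments. The primal–dual viewpoint goes back to quantitative homogenization (Armstrong and Smart, 2016). We prove everything we need from these sources.

We do not determine the exact exponent at the ball. Linearizing the determinant penalty suggests the rate $n^{-\min\{1/2,\,4/(d-1)\}}$ up to logarithms. This would make Theorem 1 sharp for $d=6$.

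## 2 Application: smooth bodies and the role of the design

Away from the ball, the bias needs a separate estimate.

**Theorem 2.** *Let $d\ge6$ and $\delta>0$. Suppose that $h_{K^*}\in C^4(\mathbb S^{d-1})$ and that $Qh_{K^*}$ is positive definite everywhere. Then*
$$\mathcal R_n(K^*)\le C_{K^*,\delta}\;n^{\delta}\Big(n^{-\frac4{d+2}}+n^{-\frac{17}{6(d-1)}}\Big).$$

For $d\le8$ this is the rate of Theorem 1. For $d\le10$ it is polynomially below the minimax rate, so superefficiency holds on a dense set of bodies. For $d\ge11$ we do not know whether it holds at every smooth body.

Gardner et al. (2006) work with well-separated fixed designs. There the suggested rate can fail in the opposite direction.

**Theorem 3.** *Let $d\ge6$. For all large $n$ there is a design of $n$ directions, with separation and covering radius both of order $n^{-1/(d-1)}$, for which $\mathcal R_n(B_d)\asymp n^{-2/(d-1)}$.*

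## 3 Proofs

**Notation.** Put
$$k=d-1,\qquad\varepsilon=n^{-1/k},\qquad\lambda=\varepsilon^2,\qquad\rho=\sqrt\varepsilon,\qquad G(f)=\frac1n\sum_i\xi_if(X_i).$$
The norms of $L^2(\mathbb P)$ and $L^2(\mathbb P_n)$ are $\|\cdot\|$ and $\|\cdot\|_n$. Constants may depend on $d$, $K^*$ and the exponent $\alpha$ below. The symbol $\lesssim$ hides a constant, while $\lessapprox$ and $\tilde O$ also hide a power of $\log n$.

"With high probability" (whp) means with probability $1-O(n^{-m})$ for every $m$. Our random variables have polynomially bounded second moments, so exceptional events can be ignored in expectations.

A *scale* is a number $2^{-j}\rho$ with $j\ge0$, and sums over $s$ run over scales. For a scale $r$ we write $R=r/\varepsilon$. Note that $r\le\rho\le1/R$. The cap of radius $r$ about $x$ is $B(x,r)$. The average of $f$ over $B(x,Cr)$ is $\langle f\rangle_{x,r}$, or simply $\langle f\rangle$. Here $C$ may grow from line to line.

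Functions on the sphere are extended $1$-homogeneously. Then $Qf$ is the Euclidean Hessian, and $h$ is a support function exactly when $Qh\succeq0$ as a measure. In the chart $y\mapsto x+y$, $y\in x^\perp$, the operator $Q$ becomes $D^2$, up to a smooth linear map of the form $\mathrm{Id}+O(|y|)$. We call $u$ *semiconvex* if $Qu\succeq-CI$. We write $A:B=\operatorname{tr}AB$, and $A^\circ$ for the trace-free part of $A$. Set
$$h^*=h_{K^*},\qquad a_*=\det(Qh^*)^{1/k},\qquad M_*=a_*(Qh^*)^{-1},\qquad\mathcal A=\int a_*\,d\mathbb P .$$

A *cutoff at $(x,r)$* is a smooth $\chi\ge0$ supported in $B(x,Cr)$ with $|\nabla^j\chi|\le C_jr^{-j}$. Cutoffs are extended $0$-homogeneously. A *partition at scale $r$* is a deterministic partition of unity by cutoffs at points $(x_j,r)$ whose caps have bounded overlap.

Let $\Phi(z)=\min(z,z^2)$. It is comparable to a convex function, so Jensen's inequality applies up to constants. For a matrix-valued measure $\nu$ and $\tau\ge1$, define
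$$[\nu]_s(x)=\sup\Big\{s^{-k}\Big|\int\psi\,d\nu\Big|:\ \operatorname{supp}\psi\subset B(x,s),\ |\nabla^j\psi|\le s^{-j}\text{ for }j\le2\Big\},$$
$$N_s(\nu)=\mathbb E\int\Phi([\nu]_s)\,d\mathbb P,\qquad\Pi_\tau(\nu)=\sum_{s\le r}\min\Big(\frac sr,\frac1\tau\Big)\big\langle\Phi([\nu]_s)\big\rangle_{x,r}.$$
Facts (F1)–(F5) and Lemmas 6 and 7 are in the Appendix.

### 3.1 Proof of Theorem 1

**A family of estimators.** For a scale $t\ge\varepsilon$, put $\mu=\lambda/t^4\ge1$. Let $u_t$ maximize
$$G(u)-\tfrac\mu2\|u\|_n^2\quad\text{subject to}\quad Q(h^*+u)\succeq0,\ \ \|u\|_\infty\le1/\mu .$$
The residual functional $\Lambda_t(f)=G(f)-\mu\,\mathbb P_n(u_tf)$ satisfies $\Lambda_t(u-u_t)\le0$ for every feasible $u$. Moreover,
$$\mathbb E\Lambda_t(f)=-\mu\int fb_t\,d\mathbb P,\qquad b_t(x)=\mathbb E[u_t(X_1)\mid X_1=x].$$
For $t=\rho$, that is $\mu=1$, we write $\hat u,\Lambda,b$. Values $t<\rho$ are used only when $K^*=B_d$.

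Lemma 6 gives $\|\hat u\|^2\lessapprox\lambda$ whp, for all maximizers. They are uniformly Lipschitz, so $\|\hat u\|_\infty=o(1)$. By convexity, whp the functions $h^*+\hat u$ are exactly the unconstrained LSEs. It therefore suffices to estimate $\mathbb E\|\hat u\|^2$.

We also have
$$\mathbb EG(\hat u)\asymp\lambda.\tag{1}$$
The upper bound is Lemma 6. For the lower bound, take $\asymp n$ disjoint caps of radius $\varepsilon$. On each, place a smooth bump of height $c\lambda$, signed so that its $G$-value is nonnegative. The sum $u$ is feasible, with $\mathbb EG(u)\gtrsim\lambda$ and $\|u\|_n^2\lesssim\lambda^2$.

**The dual measure.** Whp, $\Lambda\le0$ on all support functions and $\Lambda(h^*+\hat u)=0$. Hence $Qf\mapsto-\Lambda(f)$, for $f\in C^2$, is a positive functional on a space of continuous matrix fields containing $Q1=I$. The M. Riesz extension theorem gives a positive semidefinite tangential matrix measure $\sigma$ with
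$$\Lambda(f)=-\int Qf:d\sigma,\qquad\int Qh^*:d\sigma=G(\hat u)-\|\hat u\|_n^2.\tag{2}$$
Choose $\sigma$ measurably, and set $\sigma=0$ on the exceptional event.

Let $\Gamma\lesssim\lambda$ be the value of $\mathbb E\int\operatorname{tr}d\sigma$ *for the unit ball*. For any $K^*$, put
$$\nu=\lambda^{-1}\big(\sigma-\tfrac\Gamma kM_*\mathbb P\big).$$
For the ball, we conjugate our selections by an independent uniform rotation. This makes the laws of $u_t$ and $\sigma$ rotation invariant, so $\mathbb E\nu=0$.

**Proposition 1.** *For every $\alpha\in[0,1)$ the following statement $\mathrm H(\alpha)$ holds. For the unit ball and for a body $K^*$ as in Theorem 2, uniformly over scales $s$,*
$$N_s(Q\hat u)+N_s(\nu)\lessapprox(\varepsilon/s)^\alpha,\qquad\mathbb E\|\hat u\|^2\lessapprox\lambda(\varepsilon/\rho)^\alpha .$$
*For the unit ball, also $N_s(Qu_t)\lessapprox(\varepsilon/s)^\alpha$ for all $s\le t$.*

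The measures $Qu_t$ and $\nu$ have bounded expected total variation. So $\mathrm H(0)$ holds, and the bounds are trivial for $s\le\varepsilon$. Put
$$\theta=\frac8{k+4-\alpha}<1,\qquad\alpha_1=\frac{4(k-4+\alpha)}{k+4-\alpha}=\alpha+\frac{(4-\alpha)(k-4-\alpha)}{k+4-\alpha}>\alpha .$$

**Lemma 1.** *Assume $\mathrm H(\alpha)$, and let $\ell=\varepsilon(t/\varepsilon)^\theta$, rounded up to a scale. Then*
$$\mathbb E\|u_t\|^2\lessapprox\ell^4(\varepsilon/\ell)^\alpha+\|b_t\|^2,\qquad\text{where}\quad\ell^4(\varepsilon/\ell)^\alpha\asymp t^4(\varepsilon/t)^{\alpha_1}.\tag{3}$$
*For the unit ball, $|b_t|\lesssim\lambda$, whp $\|u_t\|_\infty\lessapprox\ell^2$, and*
$$\mathbb EG(u_t)\ge\Gamma-\tilde O\big(\lambda(\varepsilon/t)^{\alpha_1}\big).\tag{4}$$

*Proof.* For the ball, $b_t$ is constant by symmetry. Testing optimality with $u=\pm1/\mu$ gives $|b_t|\le\mathbb E\Lambda_t(u_t)\le\mathbb EG(u_t)\lesssim\lambda$. The other claims are trivial if $t/\varepsilon\lessapprox1$. So assume that $t/\varepsilon$ exceeds a large power of $\log n$.

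Write $u=u_t$. The local average in (F3) has the form $\bar u_r(x)=\int\psi_xu\,d\mathbb P$, where $r^k\psi_x$ is a cutoff at $(x,r)$. Thus
$$\bar u_r(x)=(\mathbb P-\mathbb P_n)(\psi_xu)+\mu^{-1}\big(G(\psi_x)-\Lambda_t(\psi_x)\big).\tag{5}$$
By (F3) and Lemma 6, the first term is whp $\tilde O(\lambda+\lambda r^{-2}\langle|u|\rangle)$. The second has mean $\int\psi_xb_t\,d\mathbb P$. By Lemma 7, its deviation from the mean is whp $\tilde O(\mu^{-1}(nr^k)^{-1/2})$.

Take $r=\ell$ and $r=2\ell$, and note that $(\mu^2n\ell^k)^{-1}\asymp\ell^4(\varepsilon/\ell)^\alpha$. The last inequality of (F3) gives
$$\mathbb E\|u\|^2\lessapprox\ell^4(\varepsilon/\ell)^\alpha+\|b_t\|^2+(\varepsilon/\ell)^4\,\mathbb E\|u\|^2 .$$
Absorbing the last term proves (3). For the ball, the first inequality of (F3) and a union bound over a fine net give $\|u\|_\infty\lessapprox\ell^2+(\varepsilon/\ell)^2\|u\|_\infty$. Hence $\|u\|_\infty\lessapprox\ell^2$.

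Since $\mu\ell^2\le(\varepsilon/t)^2$, whp $u_t$ is feasible at scale $t/2$. So, on passing from $t$ to $t/2$, the expected maximum drops by at most $8\mu\,\mathbb E\|u_t\|_n^2\lessapprox\lambda(\varepsilon/t)^{\alpha_1}$. At $t=\rho$ it is at least $\Gamma$, by (2). Summing over scales proves (4). ∎

With $\alpha=0$, the lemma gives $\mathbb E\|\hat u\|_n^2=o(\lambda)$ for the ball. By (1) and (2), $\Gamma\asymp\lambda$.

*Proof of Theorem 1.* Proposition 1 and (3) with $t=\rho$ give
$$\mathbb E\|\hat u\|^2\lessapprox n^{-4/(k+4-\alpha)}+\|b\|^2 .\tag{6}$$
For the ball, $\|b\|^2\lesssim\lambda^2$. Taking $\alpha$ close to $1$ proves the upper bound.

For the lower bound, (F3) gives $|\hat u(X_i)|\lesssim\kappa^2\lambda+\langle|\hat u|\rangle_{X_i,\kappa\varepsilon}$ for any $\kappa>0$. The function $n^{-1}\sum_i|\xi_i|(\kappa\varepsilon)^{-k}\mathbf 1_{B(X_i,C\kappa\varepsilon)}$ has expected squared norm at most $C_\kappa$. By Cauchy–Schwarz,
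$$\mathbb EG(\hat u)\lesssim\kappa^2\lambda+C_\kappa(\mathbb E\|\hat u\|^2)^{1/2}.$$
Take $\kappa$ small and use (1). ∎

### 3.2 Proof of Proposition 1

We show that $\mathrm H(\alpha)$ implies $\mathrm H(\alpha')$, where $\alpha'\in(\alpha,1)$ depends continuously on $\alpha$. The iterates starting from $0$ then tend to $1$. Throughout, $r\geq\varepsilon$ is a scale.

Call a positive definite matrix on $x^\perp$ *admissible* if it has determinant $1$ and eigenvalues in $[1/C,C]$. Its *shear* is the linear map $g$ that fixes $x$ and acts on $x^\perp$ as the square root of the matrix. Let $\mathcal S(x,r)$ be the class of $f$ supported in $B(x,Cr)$ with $|f|\le r^2$ and $Qf\succeq-I$.

**Lemma 2 (Affine invariance).** *Let $g$ be a shear at $x$ and $1\le a\le n$. Let $(f,c_f)$ range over a deterministic family with $f\in Ca\,\mathcal S(x,r)$ and $|c_f|\le n$. There is $\Delta_f=\tilde O(n^{-1/2}\|f\|+a\lambda r^k/R)$ such that whp*
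$$\sup_f\{G(f\circ g)-c_f-\Delta_f\}\le\mathbb E\sup_f\{G(f)-c_f\}\le\sup_f\{G(f\circ g)-c_f+\Delta_f\}.$$

*Proof.* On the cap, $f(gX)=|gX|f(X')$, where both $|gX|$ and the density of $X'=gX/|gX|$ are $1+O(r^2)$. A sample from the minimum of two densities is obtained from either one by random deletions. Now $\mathbb E_\xi\sup_f\sum_iw_i\xi_if(X_i)$ is convex and even in each $w_i$, hence increasing in $|w_i|$. With Jensen's inequality for the deletions, this shows that for every subfamily
$$\mathbb E\sup G(f\circ g)=(1+O(r^2))\,\mathbb E\sup G(f).$$
By Lemma 6, the difference is $O(a\lambda r^{k+2})$.

Split the family into polynomially many parts on which $c_f$ and $\|f\|$ vary by at most $n^{-2}$. By Talagrand's inequality, whp on every part both suprema are within
$$\tilde O\big(n^{-1/2}\|f\|+a(\lambda r^{k+2}/n)^{1/2}+ar^2/n\big)$$
of their means. The last two terms equal $a\lambda r^kR^{1-k/2}$ and $a\lambda r^kR^{2-k}$. Taking the maximum over the parts proves the lemma. ∎

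From now on, $p$ is the local linear approximation of $u$ from (F4), $a=1+[Qu]_{Cr}(x)$, and $\eta_s=[Qu]_{Cs}$.

**Lemma 3 (Localization).** *Let $h_0$ be bounded in $C^2$, and let $h_0+u$ be a support function. Let $\chi$ be a cutoff at $(x,r)$, $f=\chi(u-p)$ and $T\ge Ca$. Whenever (2) holds,*
$$\Lambda(f)\le\int\chi\,Qh_0:d\sigma+\frac\Gamma k\int\chi\,M_*:Qu+C\lambda r^k(ar^2+E),$$
$$E=\sum_{s\le r}\frac sr\Big\langle[\nu]_s\min(\eta_s,T)+(\eta_s-cT)_+\Big\rangle .$$

*Proof.* By approximation, assume that $h_0+u$ is smooth. Write $Qf=\chi Qu+\mathcal C(u-p)$. In the chart,
$$\mathcal Cw=\nabla\chi\otimes\nabla w+\nabla w\otimes\nabla\chi+wD^2\chi .$$
Since $\sigma\succeq0$ and $-Qu\preceq Qh_0$, identity (2) gives
$$\Lambda(f)\le\int\chi\,Qh_0:d\sigma+\frac\Gamma k\int M_*:(\chi Qu-Qf)-\lambda\int\mathcal C(u-p):d\nu .$$
As $M_*\in C^2$, we have $|\int M_*:Qf|\lesssim\int|f|\lesssim ar^{k+2}$. It remains to bound the last integral by $Cr^kE$.

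Let $u^s$ be the mollification of $u$ at scale $s$ in the chart, with an even kernel. Put $e_s=\mathcal C(u-u^s)$. By (F2) and (F4), for $j\le2$,
$$|\nabla^j(e_s-e_{s/2})|\lesssim s^{-j}\tfrac sr\,\eta_s,\qquad|e_s|\lesssim\tfrac sr(1+\eta_s),\qquad|\nabla^j\mathcal C(u^r-p)|\lesssim r^{-j}\eta_r .$$
Choose $\omega_s\in[0,1]$, smooth at scale $s$, that vanishes near $\{\eta_s>T\}$ and equals $1$ outside the $s$-neighborhood of that set. Since $T\ge Ca$, we have $\omega_r=1$ on $\operatorname{supp}\chi$. Put $\zeta_{2r}=1$ and $\zeta_s=\zeta_{2s}\omega_s$. Then $|\nabla^j\zeta_s|\lesssim s^{-j}$, and telescoping gives
$$\mathcal C(u-p)=\mathcal C(u^r-p)+\sum_{s\le r}\zeta_s(e_s-e_{s/2})+\sum_{s<r}\zeta_{2s}(1-\omega_s)e_s .$$

The first term and the terms of the first sum are smooth at their scale $s$, with amplitude $O((s/r)\min(\eta_s,T))$. Decomposing them as in (F1) bounds their integrals by the first part of $Cr^kE$.

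On the support of a term of the second sum, $\eta_{2s}\le T$, so $|e_s|\lesssim(s/r)T$. That support lies within $s$ of $\{\eta_s>T\}$. Because $\sigma\succeq0$, its $|\nu|$-measure is at most
$$C\int_{B(x,Cr)}(1+[\nu]_s)\mathbf 1\{\eta_{Cs}\ge2cT\}\,d\mathbb P .$$
After enlarging the constant in $\eta_s$, these terms are also bounded by $Cr^kE$. ∎

We use two elementary estimates. For $\tau,T\ge1$,
$$z\min(\eta,T)\le\tau^{-1}\Phi(\eta)+\tau T\,\Phi(z).\tag{7}$$
This is clear for $z\ge1$. For $z<1$ it follows from Young's inequality and $\min(\eta,T)^2\le T\Phi(\eta)$. Also, summing over scales shows that
$$N_s(\nu')\lessapprox(\varepsilon/s)^\alpha\ \text{ for }s\le r\quad\Longrightarrow\quad\mathbb E\int\Pi_\tau(\nu')\,d\mathbb P(x)\lessapprox\tau^{\alpha-1}R^{-\alpha}.\tag{8}$$
Set $\beta=\min\{\alpha_1,\ \alpha+(1-\alpha)(1-\theta)\}\in(\alpha,1)$.

**Lemma 4 (Lower bound for the dual measure).** *Assume $\mathrm H(\alpha)$. Let $\chi$ be a cutoff at $(x,r)$ and $\tau=R^{1-\theta}$. Whp, for all admissible $A$,*
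$$\int\chi\,A:d\sigma\ge\Gamma\int\chi\,d\mathbb P-\lambda r^ke,$$
$$0\le e\lessapprox R^{-\beta}+\Pi_\tau(\nu)+\tau^{-3}\lambda^{-1}\langle\hat u^2\rangle+r[\nu]_{Cr}(x).$$

*Proof.* By a union bound over a $1/n$-net, we may fix $A$. Let $g$ be its shear. Let $\ell\asymp r/\tau$ be the length in Lemma 1 for $t=r$.

Consider all $u$ such that $1+u$ is a support function and $\|u\|_\infty$ obeys the bound $\tilde O(\ell^2)$ of Lemma 1. Put $v=u\circ g$ and $f=\chi(v-p)$, where $p$ approximates $v$. Define
$$J(v)=\sum_{s\le\ell}\frac sr\big\langle\Phi([Qv]_s)\big\rangle+\frac{\langle v^2\rangle}{r\ell^3},\qquad c_f=\frac\Gamma k\int\chi\,M_*:Qv+L\lambda r^kJ(v),$$
where $L$ is a large power of $\log n$.

First evaluate $G(f\circ g^{-1})-c_f$ at the ball's estimator $u=u_r$. Rotation invariance, $\mathrm H(\alpha)$ and Lemma 1 give:

- $\mathbb EG((\chi\circ g^{-1})u_r)=(1+O(r^2))\,\mathbb EG(u_r)\int\chi\,d\mathbb P$, which is bounded below by (4);
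- the term containing $p$ has mean $O((r^k\,\mathbb E\|u_r\|^2/n)^{1/2})=\tilde O(\lambda r^kR^{-\beta})$, by Cauchy–Schwarz;
- $\mathbb Eu_r$ is a constant of size $\tilde O(\varepsilon)$, so the first term of $c_f$ has mean $\tilde O(\lambda r^k\varepsilon)$;
- $\mathbb EJ\lessapprox(\ell/r)(\varepsilon/\ell)^\alpha\lesssim R^{-\beta}$.

Now apply Lemma 2 to the family $f\circ g^{-1}$. Here $a\lessapprox1$, and $\Delta_f\lessapprox\lambda r^k(J+1/R)$ because $k\ge5$. So whp some member of the family satisfies
$$G(f)\ge\Gamma\int\chi\,d\mathbb P+\frac\Gamma k\int\chi\,M_*:Qv+\frac L2\lambda r^kJ(v)-\tilde O(\lambda r^kR^{-\beta}).\tag{9}$$

Next we bound $G(f)=\Lambda(f)+\mathbb P_n(\hat uf)$ from above. Lemma 6, Young's inequality and $r^4\le\lambda$ give
$$|\mathbb P_n(\hat uf)|\lessapprox\lambda r^k\big(\tau^{-3}\lambda^{-1}\langle\hat u^2\rangle+J(v)+1/R\big).$$
For $\Lambda(f)$, apply Lemma 3 to $v$ with $h_0(z)=|gz|$, so that $Qh_0=A+O(r)$. Take $T$ to be a large power of $\log n$.

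For $s\le\ell$, use (7) with parameter $1$ in place of $\tau$. For $s>\ell$, we have $\eta_s(y)\lesssim(\ell/s)^2z(y)$ with $z(y)=\ell^{-2}\langle|v|\rangle_{y,s}\lessapprox1$. Hence $(\eta_s-cT)_+=0$, and $[\nu]_s\,z\lessapprox\Phi([\nu]_s)+z^2$. Altogether,
$$E\lessapprox\Pi_\tau(\nu)+J(v).$$
Compare with (9). The terms in $J(v)$ are absorbed when $L$ is large enough. ∎

**Lemma 5 (Upper bound for the fitted noise).** *Suppose that the unit ball satisfies $N_s(\nu)\lessapprox(\varepsilon/s)^\beta$ for all $s$, and $\mathbb E\|\hat u\|^2\lessapprox\lambda(\varepsilon/\rho)^\beta$. Let $\chi$ be a cutoff at $(x,r)$ and $1\le\tau\le R$. Whp, for all support functions $h=h^*+u$ with $\|u\|_\infty\le1$ and all admissible $M$,*
$$G(\chi(u-p))\le\frac\Gamma k\int\chi\,M:Qh+\lambda r^k\,\tilde O\big(\Pi_\tau(Qu)+a\tau^2R^{-\beta}\big).$$

*Proof.* By a union bound, we may fix $M$, with shear $g$, and fix $a$ up to a factor $2$. Put $f=\chi(u-p)$. By (F4),
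$$f\in Ca\,\mathcal S(x,r),\qquad\langle(u-p)^2\rangle\lesssim a\tau r^4\,\Pi_\tau(Qu).\tag{10}$$
In this proof, $\Lambda,\sigma,\nu,\hat u$ are those of the unit ball, built from the same $(X_i,\xi_i)$.

Apply Lemma 3 to $u\circ g$, $h_0=h^*\circ g$ and $\chi\circ g$, with $T=C\tau a$. The shear changes the brackets only by constants in their size and scale. By (F4), $(\eta_s-cT)_+$ vanishes unless $s\le r/\tau$, and it is at most $\Phi(\eta_s)$. With (7), this gives
$$E\lesssim\Pi_\tau(Qu)+a\tau^2\,\Pi_1(\nu).$$
Lemma 6 and (10) give
$$|\mathbb P_n(\hat u\cdot(f\circ g))|\lessapprox\lambda r^k\big(\Pi_\tau(Qu)+a\tau(\lambda^{-1}\langle\hat u^2\rangle+\lambda)\big).$$
The two main terms of Lemma 3 add up to
$$\lambda\int(\chi\circ g)\,Q(h^*\circ g):d\nu+\frac\Gamma k\int(\chi\circ g)\operatorname{tr}Q(h\circ g).$$
The first does not depend on $u$ and has mean zero. The second equals $\frac\Gamma k\int\chi M:Qh+O(a\lambda r^{k+1})$. Therefore, with $L$ a large power of $\log n$,
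$$\mathbb E\sup_u\Big\{G(f\circ g)-\frac\Gamma k\int\chi\,M:Qh-L\lambda r^k\Pi_\tau(Qu)\Big\}\lessapprox a\tau^2\lambda r^kR^{-\beta}.$$
Apply Lemma 2 with the shear $g^{-1}$. By (10) and $k\ge5$, its error is $\Delta_f\lessapprox\lambda r^k(\Pi_\tau(Qu)+a\tau/R)$. ∎

*Proof of Proposition 1.* Assume $\mathrm H(\alpha)$. The gain comes from one matrix inequality. If $Z\succeq0$ and $B=Z^\circ/(2\operatorname{tr}Z)$, with $0/0=0$, then $\det e^{-B}=1$ and $e^{-B}\preceq I-B+B^2$. Hence
$$e^{-B}:Z\le\operatorname{tr}Z-\frac{|Z^\circ|^2}{4\operatorname{tr}Z}.\tag{11}$$
Let $\{\chi_j\}$ be any partition at scale $r$, and let $S_j=M_*(x_j)^{1/2}$ on $x_j^\perp$.

**Step 1: the dual measure.** Put
$$Z_j=\frac1{\lambda r^k}S_j^{-1}\Big(\int\chi_j\,d\sigma\Big)S_j^{-1},\qquad z_j=\frac\Gamma{k\lambda r^k}\int\chi_j\,d\mathbb P\lesssim1 .$$
Apply Lemma 4 with $A=S_j^{-1}e^{-B}S_j^{-1}$. By (11),
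$$\frac{|Z_j^\circ|^2}{4\operatorname{tr}Z_j}\le\operatorname{tr}Z_j-kz_j+e_j .$$
Treating bounded and large $\operatorname{tr}Z_j$ separately, we obtain
$$\Phi(|Z_j-z_jI|)\lesssim\operatorname{tr}Z_j-kz_j+2e_j .$$
Multiply by $a_*(x_j)\lambda r^k$ and sum. Freezing the coefficients at $x_j$ costs $O(\lambda r)$ in expectation. By $\mathrm H(\alpha)$ and (8), with $D_r$ as in (F5),
$$\mathbb E\int Qh^*:d\sigma\ge\Gamma\mathcal A+c\lambda D_r(\nu)-\tilde O(\lambda R^{-\beta}).\tag{12}$$
For the ball, the left side equals $\Gamma\mathcal A$. So (F5) gives $N_s(\nu)\lessapprox(\varepsilon/s)^\beta$ for the ball. Together with (3), this verifies the hypotheses of Lemma 5.

**Step 2: the fitted noise.** Let $u$ be either $u_t$ for the ball, or $\hat u$ for $K^*$, in which case $t=\rho$. Let $h=h^*+u$ and $r\le t$. Write
$$u=\sum_j\chi_j(u-p_j)+I_ru,\qquad I_ru=\sum_j\chi_jp_j .$$
Define $I_su$ likewise, using fixed partitions at the scales $r<s\le t$.

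The difference $I_su-I_{2s}u$ is a sum of terms $\chi\chi'(p-p')$, where $|p-p'|\lesssim s^2[Qu]_{Cs}$ by (F2). Whp, $|G(\chi\chi'l)|\lessapprox(s^k/n)^{1/2}$ for every linear $l$ bounded by $1$ on the cap. Hence
$$\mathbb E|G(I_ru)|\lessapprox\lambda\sum_{r\le s\le t}\Big(\frac\varepsilon s\Big)^{\frac k2-2}\mathbb E\!\int[Qu]_s\,d\mathbb P+\lambda\Big(\frac\varepsilon t\Big)^{\frac k2-2}\frac{\mathbb E\|u\|}{t^2}\lessapprox\lambda R^{-\frac{1+\alpha}2}.$$

Put $A_j=r^{-k}S_j(\int\chi_jQh)S_j$. Apply Lemma 5 to each $\chi_j$ with $\tau=R^{(\beta-\alpha)/3}$ and $M=S_je^{-B}S_j$, where $B$ is chosen for $A_j$ as in (11). Integration by parts gives
$$\frac\Gamma k\int M_*:Qh=\Gamma\mathcal A+O(\lambda\|u\|).$$
Also, $\sum_jr^ka_j\lesssim1$ and $\Gamma\asymp\lambda$. With (8) and $\beta'=\alpha+(1-\alpha)(\beta-\alpha)/3$, we get
$$\mathbb EG(u)\le\Gamma\mathcal A-c\lambda V_r+\tilde O(\lambda R^{-\beta'}),\qquad V_r=\mathbb E\sum_jr^k\frac{|A_j^\circ|^2}{\operatorname{tr}A_j}.\tag{13}$$
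For the ball, (4) and (13) give $V_r\lessapprox R^{-\beta'}$. For $K^*$, and for the ball with $t=\rho$, combining (2), (12) and (13) gives
$$V_r+D_r(\nu)+\lambda^{-1}\mathbb E\|\hat u\|_n^2\lessapprox R^{-\beta'}.$$
By (F5) and Lemma 6, this proves the bounds on $N_s(\nu)$ and $\mathbb E\|\hat u\|^2$ with exponent $\beta'$. In all cases, $\mathbb E\|u\|^2\lessapprox t^4(\varepsilon/t)^{\beta'}$.

**Step 3: from the trace-free part to the Hessian.** Let
$$\Theta u=Qu-(ka_*)^{-1}(M_*:Qu)\,Qh^* .$$
Since $\Theta h^*=0$, we have $r^{-k}|\int\chi_j\Theta u|\lesssim|A_j^\circ|+r\operatorname{tr}A_j$. Again treating bounded and large traces separately, for any $L\ge1$,
$$\Phi(|A_j^\circ|)\lesssim L\,\frac{|A_j^\circ|^2}{\operatorname{tr}A_j}+\frac1L\,\Phi([Qu]_{Cr}(x_j)).$$
Take $L=R^{(\beta'-\alpha)/2}$ and $\alpha'=(\alpha+\beta')/2$. By (F5), $N_s(\Theta u)\lessapprox(\varepsilon/s)^{\alpha'}$ for $s\le t$.

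In the chart $y\mapsto x_j+S_jy$, the measure $\Theta u$ becomes $(D^2u)^\circ+O(|y|)D^2u$. A smooth compactly supported function of integral zero is the divergence of a smooth compactly supported field $W$, and
$$\int(\operatorname{div}W)\,\Delta u=\frac k{k-1}\int\nabla W:(D^2u)^\circ .$$
Write $r^{-k}\chi_j$ as a telescoping sum of such functions at the scales $r\le s\le t$, plus a multiple of a mollifier at scale $t$. This yields
$$r^{-k}\Big|\int\chi_jQu\Big|\lesssim\sum_{r\le s\le t}\big([\Theta u]_{Cs}(x_j)+s[Qu]_{Cs}(x_j)\big)+t^{-2}\langle|u|\rangle_{x_j,t}.$$
There are $O(\log n)$ terms, and $s\le1/R$. Hence $D_r(Qu)\lessapprox R^{-\alpha'}$, and (F5) gives $\mathrm H(\alpha')$. ∎

### 3.3 Proof of Theorem 2

By (6), it suffices to show that $\|b\|^2\lessapprox\lambda\varepsilon^{(4+\alpha)/6}$ for every $\alpha<1$.

**Step 1: a local bound on the residuals.** Whp, for all radii $s$ with $\max(\rho,C\|\hat u\|_\infty^{1/2})\le s\le c$ and all cutoffs $\psi$ at $(x,s)$,
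$$|\Lambda(\psi)|\lessapprox\lambda s^{k-2}.\tag{14}$$
To prove this, let $w(z)=\frac12(1+|z-x|^2/s^2)^{-k}$, so that $|\nabla^jw|\lesssim s^{-j}w$. By (F3), $\|\nabla\hat u\|_\infty\lesssim\|\hat u\|_\infty^{1/2}$. For $u=(1-w)\hat u\pm c_1s^2\psi$, we therefore have
$$Q(h^*+u)\succeq w\Big(Qh^*-C_1\big(s^{-1}\|\hat u\|_\infty^{1/2}+c_1\big)I\Big)\succeq0$$
if $c_1$ is small and $C$ is large. Thus $u$ is feasible, and
$$c_1s^2|\Lambda(\psi)|\le\Lambda(w\hat u)\le G(w\hat u).$$
Lemma 6, applied through a partition of unity at radius $s$, bounds the right side by $\tilde O(\lambda\int w\,d\mathbb P)=\tilde O(\lambda s^k)$. This proves (14).

Now take $s=C\|\hat u\|_\infty^{1/2}$, and suppose that $s\ge\rho$. Use the first inequality of (F3) and (5) with $r=\kappa s$, for a small constant $\kappa$. Lemma 6 and (14) give $s^2\lessapprox\lambda/s^2$. So whp $\|\hat u\|_\infty^{1/2}\lessapprox\rho$. In particular, (14) applies at the radius $s=\varepsilon^{(4+\alpha)/12}$, which we now fix.

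**Step 2: the bias varies slowly.** Let $O$ be a rotation. Let $q$ and $q^O$ be the residual vectors of the unconstrained LSE under the truths $h^*$ and $h^*\circ O$, with the same $(X_i,\xi_i)$. Residuals of a projection onto a closed convex set satisfy
$$\|q-q^O\|_n^2\le\mathbb P_n\big((q-q^O)(h^*-h^*\circ O)\big).$$
The pairs $(OX_i,q_i^O)$ have the same law as $(X_i,q_i)$. By Jensen's inequality and (2), up to an error $O(n^{-10})$,
$$\|b-b\circ O\|^2\le\mathbb E\Lambda(2h^*-h^*\circ O-h^*\circ O^{-1})\lesssim\lambda|O-I|^2 .$$
The last step uses $h^*\in C^4$.

Let $\tilde b$ be the average of $b\circ e^{sV}$, where $V$ has a smooth compactly supported density on the skew-symmetric matrices. Then $\|b-\tilde b\|^2\lesssim\lambda s^2$.

**Step 3: the averaged bias.** We have $\tilde b(x)=-\mathbb E\Lambda(\psi_x)$, where $s^k\psi_x$ is a cutoff at $(x,s)$. By (14), $|\tilde b|\lessapprox\lambda s^{-2}$. By (2), (F1) and $M_*\in C^2$, also
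$$|\tilde b(x)|\lesssim\lambda+\lambda s^{-2}\,\mathbb E\langle[\nu]_\rho\rangle_{x,s}.$$
Since $\min(1,z)^2\le\Phi(z)$, Proposition 1 gives
$$\|b\|^2\lessapprox\lambda s^2+\lambda^2s^{-4}N_\rho(\nu)\lessapprox\lambda s^2+\lambda^2s^{-4}\varepsilon^{\alpha/2}\asymp\lambda\varepsilon^{(4+\alpha)/6}.\qquad∎$$

### 3.4 Proof of Theorem 3

Let $\kappa>0$ be a small constant and $r^4=\kappa^2\lambda$. Constants without a subscript do not depend on $\kappa$. Take a maximal $r$-separated set $\{z_j\}$, and put $U=\bigcup_jB(z_j,\kappa r)$.

Spread $\lceil\kappa^4n\rceil$ points evenly over the sphere. Place the other points in $U$ with separation $c\kappa\varepsilon$. After moving points of the first group by $O(\kappa\varepsilon)$, the whole design is $c'\kappa\varepsilon$-separated and $C_\kappa\varepsilon$-dense. As before, it suffices to study $\hat u$, and the proof of Lemma 6 gives $\mathbb E\|\hat u\|^2\le C_\kappa\lambda$.

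**Moving curvature into $U$ fits more noise.** Let $F(y)=\zeta(y)\sqrt{|y|^2+\kappa^2}$, where $\zeta$ is smooth, equals $1$ for $|y|\le1/8$, and vanishes for $|y|\ge1/4$. Then $D^2F\succeq-CI$ everywhere, and $D^2F\succeq(c/\kappa)I$ for $|y|\le2\kappa$.

Add $cr^2F(y/r)$ to $h^*=1$ in the chart at each $z_j$. The result is a support function $h$ with $Qh\succeq(c/\kappa)I$ near $U$. At each point $X_i$ of the second group, we can then add a bump of radius $c\kappa\varepsilon$ and height $c\kappa\lambda\operatorname{sign}\xi_i$. Comparison with this function gives
$$\mathbb EG(\hat u)\ge c\kappa\lambda-Cr^4=c\kappa\lambda-C\kappa^2\lambda .$$

**Functions near the ball fit less.** Take a partition $\{\chi_j\}$ at radius $s=\kappa r$. By (F3),
$$\chi_j\hat u\in C\big(1+s^{-2}\langle|\hat u|\rangle_{x_j,s}\big)\,\mathcal S(x_j,s).$$
If the $j$-th cap contains $m_j$ design points, then (15) bounds the root mean square of $\sup_{\mathcal S(x_j,s)}|G|$ by $Cs^2m_j^{1-2/k}/n$. Here $m_j\lesssim nr^k$ for the $O(r^{-k})$ caps that meet $U$, and $m_j\lesssim\kappa^4ns^k$ for the others. Summing and using Cauchy–Schwarz,
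$$\mathbb EG(\hat u)\le C\kappa^2\lambda+C_\kappa\lambda s^{-2}(\mathbb E\|\hat u\|^2)^{1/2}.$$
For small $\kappa$, the two bounds force $\mathbb E\|\hat u\|^2\ge c_\kappa s^4\ge c'_\kappa\lambda$. ∎

## Appendix: Auxiliary results and basic facts

**(F1)** For $s'\gtrsim s$, we have $[\nu]_{s'}(x)\lesssim\langle[\nu]_s\rangle_{x,s'}$.

Indeed, write a test function as $\psi=\int\psi\,\omega(\cdot,y)\,d\mathbb P(y)$, where $\omega$ is a smooth zonal probability kernel of radius $s$. Consequently, constant factors in $s$ change integrals of $\Phi([\nu]_s)$ only by constants.

**(F2)** Let $\psi$ be supported in $B(x,Cr)$, with $|\nabla^j\psi|\le C_jr^{-k-j}$, and orthogonal to linear functions. Then $|\int\psi u\,d\mathbb P|\lesssim r^2[Qu]_{Cr}(x)$.

In the chart, $\psi$ is the divergence of a smooth compactly supported field. Its components have integral zero, so they are divergences too. Integrate by parts twice.

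**(F3)** Let $u$ be semiconvex. Put $\bar u_r(x)=\int_{x^\perp}\varphi(y)u(x+ry)\,dy$, for a smooth radial probability density $\varphi$ of compact support. Then
$$|u|\le2|\bar u_r|+|\bar u_{2r}|+Cr^2,\qquad|u|+r|\nabla u|\lesssim r^2+\langle|u|\rangle_{x,r}\ \text{ on }B(x,Cr),$$
$$u^2\lesssim\bar u_r^2+\bar u_{2r}^2+r^2\sum_{s\le r}s^2\,\Phi([Qu]_{Cs}).$$

In the chart, $u+C|y|^2$ is convex. This gives $2\bar u_r-\bar u_{2r}-Cr^2\le u\le\bar u_r+Cr^2$, and the first two bounds follow. For the third, (F2) gives $|u-\bar u_r|\lesssim S_1+S_2$, where
$$S_1=\sum_{s\le r}s^2\min([Qu]_{Cs},1),\qquad S_2=\sum_{s\le r}s^2([Qu]_{Cs}-1)_+ .$$
Combined with the first bound, this yields $|u|\lesssim|\bar u_r|+|\bar u_{2r}|+S_1+\min(S_2,r^2)$. Now square.

**(F4)** Let $u$ be semiconvex. Let $p$ be its $L^2$ projection onto linear functions, weighted by a fixed smooth bump at $(x,r)$ or by a sheared one. Put $a=1+[Qu]_{Cr}(x)$. Then, on $B(x,Cr)$ and for $s\le r$,
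$$|u-p|+r|\nabla(u-p)|\lesssim ar^2,\qquad[Qu]_s\lesssim\frac{ar}s,\qquad\langle(u-p)^2\rangle\lesssim ar^4\,\Pi_1(Qu).$$

By (F2), the local averages of $u-p$ are $O(r^2[Qu]_{Cr}(x))$. The first and third bounds follow from (F3) applied to $u-p$. The second follows from the first by integration by parts.

**(F5)** Let $D_s(\nu)$ be the supremum of $\mathbb E\sum_js^k\Phi(s^{-k}|\int\chi_j\,d\nu|)$ over partitions at scale $s$ with fixed large constants. Then
$$N_r(\nu)\lesssim\sum_{s\le r}(s/r)D_s(\nu).$$
In particular, if $\nu$ has bounded expected total variation and $D_s(\nu)\lessapprox(\varepsilon/s)^\beta$ for $\varepsilon\le s\le r$, with $\beta<1$, then $N_r(\nu)\lessapprox R^{-\beta}$.

To see this, fix a partition $\{\chi_{s,j}\}$ at each scale. For a test function $\psi$ at $(x,r)$, put $\psi_s=\sum_j\psi(x_{s,j})\chi_{s,j}$. Then $\psi=\psi_r+\sum_{s<r}(\psi_s-\psi_{2s})$. Each difference is a combination of the partition $\{\chi_{s,j}\chi_{2s,j'}\}$ with coefficients $O(s/r)$. Apply Jensen's inequality and integrate over $x$.

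We use two published results.

- *Bronshtein (1976).* Convex functions on a ball in $\mathbb R^k$ that are uniformly bounded and uniformly Lipschitz have sup-norm $\delta$-entropy $O(\delta^{-k/2})$.
- *Talagrand's inequality* (see Klein and Rio, 2005). Let $Z=\sup_F\sum_iF(W_i)$, with i.i.d. $W_i$ and centered $F$ bounded by $B$. Put $v=n\sup_F\mathbb EF^2+B\,\mathbb E\sup_F|\sum_iF(W_i)|$. Then $|Z-\mathbb EZ|\le C(\sqrt{vy}+By)$ with probability at least $1-2e^{-y}$.

We apply the second with $y=\log^2n$, after truncating the $\xi_i$ at $\log n$.

**Lemma 6.** *For $\varepsilon\le r\le c$, we have $\mathbb E\sup_{\mathcal S(x,r)}|G|\lesssim\lambda r^k$. Whp, for all such $r$, all $x$, all $f\in\mathcal S(x,r)$ and all semiconvex $w$,*
$$|G(f)|+|(\mathbb P_n-\mathbb P)f|\lessapprox\lambda r^k,$$
$$\mathbb P_n(w^2\mathbf 1_{B(x,Cr)})\lessapprox r^k(\langle w^2\rangle+\lambda^2),\qquad\|w\|^2\lessapprox\|w\|_n^2+\lambda^2 .$$

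*Proof.* Given $m$ design points in the cap, Bronshtein's bound and Dudley's integral, truncated at $r^2m^{-2/k}$, give
$$\Big(\mathbb E_\xi\sup_{\mathcal S(x,r)}|G|^2\Big)^{1/2}\lesssim r^2m^{1-2/k}/n.\tag{15}$$
This proves the bound in expectation. Symmetrization, Talagrand's inequality and a union bound over a net of caps give the first display.

Whp every cap of radius $\varepsilon$ contains $\tilde O(1)$ design points. So the second bound follows from (F3) at radius $\varepsilon$.

Whp the design is $s$-dense for $s=\varepsilon\log n$. In a chart, every point $y$ then lies in the convex hull of the design points within distance $Cs$. This bounds $w(y)$ from above. For a nearby $X_i$, the inequality $w(y)\ge2w(X_i)-w(2X_i-y)-Cs^2$ bounds it from below. Thus $|w(y)|\lesssim s^2+\max_{|X_i-y|\le Cs}|w(X_i)|$. Square and integrate. ∎

**Lemma 7.** *Let $Z=\Lambda_t(\psi)-\mathbb E\Lambda_t(\psi)$ for a bounded function $\psi$. For $m=2,4,8,\dots$,*
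$$(\mathbb E|Z|^m)^{1/m}\le C\,m\,n^{-1/2}\,(\mathbb E\|\psi\|_n^m)^{1/m}.$$

*Proof.* The function $\mu u_t$ is a least squares fit to $\xi$ over a convex class bounded by $1$. Its residual vector is $1$-Lipschitz in $\xi$, so $|\nabla_\xi Z|^2\le\|\psi\|_n^2/n$.

Let $c_i\in[-1,1]$ be the value at $X_i$ of a fit computed without observation $i$. If $\xi_i$ is replaced by $c_i$, that fit is optimal for the full sample and has zero residual at $i$. Hence $Z_i=Z|_{\xi_i=c_i}$ does not depend on $(X_i,\xi_i)$.

The Gaussian Poincaré inequality and the Sobolev inequality on $[-1,1]$ give $\mathbb E(F(\xi_i)-F(c))^2\le C\,\mathbb EF'(\xi_i)^2$ for $|c|\le1$. So, by the Efron–Stein inequality, for any polynomial $H$,
$$\operatorname{Var}H(Z)\le\sum_i\mathbb E\big(H(Z)-H(Z_i)\big)^2\le\frac Cn\,\mathbb E\big[H'(Z)^2\|\psi\|_n^2\big].$$
Take $H(z)=z^{m/2}$. The case $m=2$ is immediate. For $m\ge4$, Hölder's inequality gives
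$$(\mathbb E|Z|^m)^{2/m}\le(\mathbb E|Z|^{m/2})^{4/m}+Cm^2n^{-1}(\mathbb E\|\psi\|_n^m)^{2/m}.$$
Induction on $m$ completes the proof. ∎
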